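# Convergence to the Sparsity Evolutionary Fokker-Planck-Kolmogorov Equation via Mask Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neural pruning moves a distribution of masks toward a target sparsity in small greedy steps. The main theorem of Mo, Shi and Pan (2025) asserts that, under four assumptions, these steps converge to the Sparsity Evolutionary Fokker-Planck-Kolmogorov equation (SFPK). We prove the theorem as stated with one telescoping sum. The proof shows that two of the assumptions contradict each other, so the statement is vacuous. We therefore also give short proofs of its conclusions in settings that do occur. Without any of the four assumptions, the scheme has subsequential limits, and each solves the SFPK. If the optimal distributions can be transported within the speed limit and satisfy a growth condition, the whole scheme converges to them at rate $O(\sqrt{\Delta t})$. The growth condition is automatic for finitely many distinct masks. A polynomial example shows that the obvious repair of the original assumptions makes the theorem false.

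## 1 Introduction

Neural pruning seeks a subnetwork with small loss and prescribed sparsity. Mo, Shi and Pan (2025) lift this problem to distributions of masks and raise the sparsity gradually, choosing at each step the displacement that minimizes a linearized energy. Their main theorem (Proposition 3 there, stated formally as Proposition 6) says that the SFPK is the limit of this procedure. Its proof has two parts: the scheme converges to a solution of the SFPK, and that solution is the curve of optimal mask distributions. The argument, in displays (40)–(69), uses expansions of densities and transition kernels, second functional derivatives, and separate localization and simulation errors.

How short can a proof of the stated theorem be? Let $f(t)$ be the infimum of the loss at sparsity $t$. One assumption makes $f$ strictly increasing. Another bounds its increments by a multiple of the squared step, which makes $f$ nonincreasing. The theorem follows, but it applies to no model.

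What remains true for actual models? We answer this by following mask trajectories in place of densities. A greedy step is characterized by three relations that are convex in the velocity, so they survive passage to the limit. Near an optimum, the greedy step does at least as well as a step imitating the optimal motion, and this gives a single Grönwall inequality.

**Contributions.** 1) We prove the stated theorem, with no added hypothesis, in a few lines (Section 4.1). 2) We recover both parts of its conclusion under satisfiable hypotheses: subsequential convergence to the SFPK (Section 4.2), and full convergence to the optimal distributions with a rate (Section 4.3). 3) We show by example that these hypotheses can be met, and that full convergence needs more than a repair of the inconsistent exponent (Section 5). No lemma of Mo, Shi and Pan is used.

## 2 Related Work

The closest work is Mo, Shi and Pan (2025), which extends their single-mask dynamics (Mo, Shi and Pan, 2023). We know no other proof of their theorem. The model, the greedy transition, and the plan of comparing it with an optimal transition through convexity and Grönwall's inequality are theirs.

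Schemes for nonlocal transport equations are well studied. Piccoli and Rossi (2013) treat Lipschitz velocities, and Bonnet-Weill and Frankowska (2023) treat inclusions with continuous velocity fields. Camilli et al. (2021) use compactness on path space and averaged velocities, as we do. Passing to the limit in convex constraints is the classical method for differential inclusions (Filippov, 1988). Section 4.2 applies these known ideas to the discontinuous SFPK velocity.

Section 4.3 adapts the relative energy method (Dafermos, 1979). Obtaining quadratic growth at an atomic minimizer from a nondegenerate kernel is familiar in optimization over measures (see Chizat, 2022). Tracking of moving constrained minimizers is studied by Subotić, Hauswirth and Dörfler (2020). Our setting differs from theirs in two ways: 1) the moving object is an interacting distribution, and 2) the descent direction is normalized, so it is discontinuous exactly at the optimum.

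## 3 Preliminaries

**Basic Notations.** We write $|\cdot|$ for the Euclidean norm, $\|W\|=(\mathbb E|W|^2)^{1/2}$ for a random vector $W$, and $\langle\phi,p\rangle=\int\phi\,dp$. A prime on a random variable denotes an independent copy, and $\mathbb E'$ averages over that copy. The Wasserstein distance $\mathcal W_2(p,p')$ is the infimum of $\|U-W\|$ over $U\sim p$ and $W\sim p'$. Convergence in $\mathcal W_2$ implies weak convergence. The step is $h=\Delta t$ and the target sparsity is $\tau=1-d'/d>0$.

**Probabilistic Pruning.** Let $L\ge0$ be the loss of a mask $m\in\mathbb R^d$, let $s(m)$ be its soft sparsity, and put $M_t^\rho=\{t\le s\le t+\rho\}$. With $k(m)=e^{-|m|^2/d}$ and $\lambda>0$, define
$$\mathcal L[p]=\langle L,p\rangle+\lambda\mathcal R[p],\qquad \mathcal R[p]=\tfrac12\iint k(m-m')\,p(dm)\,p(dm'),\qquad F_p=L+\lambda\,k*p .$$
The optimal mask distribution $\pi_t$ minimizes $\mathcal L$ over probability measures on $M_t^\rho$. We admit all Borel probability measures, since minimizers need not have densities (Section 5).

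**Greedy Transitions.** Given a speed limit $r_t$, the admissible velocities are
$$V_t(m)=\{v:\ \nabla s(m)\cdot v=1,\ |v|\le r_t\}.$$
If $r_t|\nabla s(m)|>1$, this is a disc with centre $n=\nabla s/|\nabla s|^2$ and radius $a=(r_t^2-|n|^2)^{1/2}$. Writing $P$ for the projection onto $(\nabla s)^\perp$, we have
$$H(t,m,q):=\min_{v\in V_t(m)}q\cdot v=q\cdot n-a|Pq|. \tag{1}$$

Let $T_t(m;p)$ be the set of minimizers in (1) for $q=\nabla F_p(m)$. If $Pq\ne0$, its only element is $n-aPq/|Pq|$, which is formula (8) of Mo, Shi and Pan (2025). If $Pq=0$, that formula is undefined and $T_t=V_t$; their Algorithm 3 then picks $n$. We also put $T_t=V_t$ outside $O$, the largest open set on which $L$ is $C^1$.

**The Scheme.** Let $Y^h_0\sim\pi_0$ and $p^h_t=\operatorname{law}(Y^h_t)$, where
$$Y^h_t=Y^h_{jh}+(t-jh)\,v_j(Y^h_{jh}),\qquad jh\le t\le (j+1)h, \tag{2}$$
and $v_j$ is any Borel selection of $T_{jh}(\cdot\,;p^h_{jh})$. At grid times this is the original recursion $\widetilde\pi_{t+h}=\nu_t*\widetilde\pi_t$.

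**Definition 1 (SFPK).** A curve $(p_t)$ solves $\partial_tp_t=-\nabla\cdot[T(\cdot\,;p_t)p_t]$ if there is a Borel field $v$, with $v_t(m)\in T_t(m;p_t)$ for $p_t(dm)\,dt$-almost every $(t,m)$, such that
$$\langle\phi,p_t\rangle-\langle\phi,p_0\rangle=\int_0^t\langle\nabla\phi\cdot v_u,p_u\rangle\,du\qquad\text{for all }\phi\in C_b^1,\ t\in[0,\tau]. \tag{3}$$

Thus $v$ equals the original velocity at those points of $O$ where the original formula is defined.

## 4 Methodology

This section summarizes the three results. Formal statements and complete proofs are in Appendix A.

### 4.1 The Theorem as Stated

**Proposition 1 (informal version of Proposition 4).** *Under assumptions (A1)–(A4) of Mo, Shi and Pan, the scheme converges weakly to the SFPK, and its limit is $(\pi_t)$. Indeed, (A1) and (A4) cannot both hold.*

**Remark 1.** This proves the theorem at its stated strength, under any reading of its conclusion. It gives no information about pruning, which is why we prove the next two results.

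### 4.2 Convergence to the SFPK

**Proposition 2 (informal version of Proposition 5).** *Without (A1)–(A4), every sequence of steps $h\to0$ has a subsequence along which the scheme converges to a solution of the SFPK.*

**Remark 2.** If the SFPK has only one solution starting at $\pi_0$, the whole family therefore converges. In general the subsequence is needed (Section 5.2).

### 4.3 Tracking the Optimal Mask Distribution

**Proposition 3 (informal version of Proposition 6).** *Suppose the data are smooth, $(\pi_t)$ is carried by masks moving with admissible velocities, and the energy grows quadratically around these masks. Then $(\pi_t)$ solves the SFPK and $\sup_t\mathcal W_2(p^h_t,\pi_t)=O(\sqrt h)$.*

**Remark 3.** The transport and growth hypotheses replace the two facts that open Step 2 of the original proof: the existence of an oracle transition, and the growth inequality (50). The transport hypothesis is necessary for convergence to $(\pi_t)$. The growth hypothesis is automatic for finitely many masks that never meet.

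## 5 Examples

Take $d=2$, $\tau=1/2$, $\rho=1/8$, $\lambda=1/5$ and $r_t=2$. Use the coordinates
$$x=s(m)=1-\tfrac12(m_1+m_2),\qquad y=\tfrac12(m_1-m_2),\qquad z=y-x/3 .$$
The dense mask is the origin and the kernel is $e^{-(x-x')^2-(y-y')^2}$. A velocity is admissible when $\dot x=1$ and $|\dot y|\le1$, and $n$ has $\dot y=0$.

### 5.1 A Population That Is Tracked

Let $L=2x+(z^2-1)^2$. This loss is continuous and coercive on each $M_t^\rho$, so a minimizer exists. It is unique by (6) and (11) below. The shift $(x,y)\mapsto(x+t,y+t/3)$ changes $\mathcal L$ by a constant, so it carries $\pi_0$ to $\pi_t$. Its velocity is admissible.

By (6), $\pi_0$ is supported on the minimizers of $F_{\pi_0}$ in $M_0^\rho$. The derivative of $F_{\pi_0}$ along the shift is at least $2-\lambda>0$, so these minimizers lie on $x=0$. On that line $F_{\pi_0}$ is analytic and coercive, so they are finite in number. There are at least two atoms: a lone atom would have $F_{\pi_0}\ge\lambda$, while one of the points $(0,\pm1)$ would have $F_{\pi_0}<\lambda$.

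Proposition 6 therefore applies to an interacting population. The limit moves with $\dot y=1/3$, although $P\nabla F_{\pi_t}=0$ on its support. So one cannot replace $T$ by $n$ at such points in Definition 1.

### 5.2 The Obvious Repair Fails

The natural repair of the original assumptions (listed in Appendix A.1) is to replace $(t'-t)^2$ by $t'-t$ in (A4). One must also drop (A3), which fails for every differentiable $s$ when $d\ge2$, as one sees by moving orthogonally to $\nabla s$. The resulting statement is false. Let
$$L=2x+(1-4x)z^2+6z^4 .$$
Then $f(t)=2t-(4t-1)_+^2/24$ has $1\le f'\le2$ on $[0,1]$. Hence (A1), (A2) and the repaired (A4) hold.

On $M_0^\rho$ we have $L\ge2x+z^2/2\ge(x^2+y^2)/4$. Since $e^{-u}\ge1-u$,
$$\mathcal L[p]\ge\tfrac\lambda2+\big(\tfrac14-\lambda\big)\langle x^2+y^2,p\rangle .$$
So $\pi_0$ is the point mass at the dense mask. The scheme moves a single point, which feels no interaction because $\nabla k(0)=0$. Choosing $n$ at ties, we get
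$$x_j=jh,\qquad z_{j+1}=z_j-h\big(\operatorname{sign}\partial_zL(x_j,z_j)+\tfrac13\big),\qquad \partial_zL=2z(1-4x+12z^2).$$

Take $h=\tau/(2N+1)$, so that $x_{N+1}=1/4+h/2$. For $1\le j\le N+1$, the ratio $z_j/h$ cycles through $-\frac13,\frac13,-1$. For $j\ge N+1$, put $u=x_j-1/4\ge h/2$. Then $|z_j|\le h+\frac43(u-h/2)\le2u$. While $x_j<1/3$, this gives $12z_j^2<4u$, so $z_j$ keeps its sign and moves away from $0$.

On $[1/4,1/3]$, the limit is therefore $z=\frac23(t-\frac14)$ along $N\equiv1\pmod3$, and $z=-\frac43(t-\frac14)$ along the other $N$. The scheme does not converge.

## 6 Conclusions

The SFPK convergence theorem holds as stated because its assumptions are inconsistent. Its two conclusions can be recovered under satisfiable hypotheses, the first by compactness of trajectories and the second by one energy comparison. We leave open whether the growth hypothesis can be removed when optimal masks merge or are infinite in number.

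## A Theoretical Results

### A.1 Proof of the Theorem as Stated

**Proposition 4 (formal version of Proposition 1; Mo, Shi and Pan, 2025, Proposition 6).** *Let $f(t)=\inf\{L(m):s(m)=t\}$. Assume:*

- *(A1) There is $\alpha>0$ with $f(t)<f(t')-\alpha(t'-t)^2$ for all sparsity levels $t<t'$.*
- *(A2) $L$ is lower semicontinuous.*
- *(A3) For each $m$ there is $C$ with $|m'-m|\le C|s(m')-s(m)|$ for all $m'$ near $m$.*
- *(A4) There is $\beta>0$ with $f(t')<f(t)+\beta(t'-t)^2$ for all sparsity levels $t<t'$.*

*Then, as $h\to0$, the scheme converges weakly to $(\pi_t)$, and $(\pi_t)$ solves the SFPK.*

*Proof.* By (A1), $f(0)$ is finite. Applying (A1) once, and (A4) along the levels $0,\tau/N,\dots,\tau$, gives
$$f(0)+\alpha\tau^2<f(\tau)<f(0)+N\beta(\tau/N)^2 .$$
Thus $\alpha<\beta/N$ for every $N$, which contradicts $\alpha>0$. No data satisfy the hypotheses, so the implication holds. ∎

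### A.2 Proof of Convergence to the SFPK

From now on we discard (A1)–(A4) and assume the following.

**(S)** The function $s$ is $C^1$, the limit $r_t$ is continuous, $r_t|\nabla s|>1$ on $M_t^\rho$ for $t\le\tau$, and $\pi_0$ has compact support.

The inequality is part of the original setting. Compact support is automatic for $s=1-|m|^2/d$.

These conditions make the scheme well defined for small $h$. Let $\bar r=\max r_t$. As long as they are defined, the paths (2) are $\bar r$-Lipschitz and stay in a fixed closed ball $B$. If $\omega$ is the modulus of continuity of $\nabla s$ on $B$, the chain rule gives
$$|s(Y^h_t)-s(Y^h_0)-t|\le\tau\bar r\,\omega(\bar rh). \tag{4}$$
By compactness, for some $\eta>0$ the inequality $r_t|\nabla s|>1$ holds on
$$K=\{(t,m)\in[0,\tau]\times B:\ -\eta\le s(m)-t\le\rho+\eta\}.$$
For small $h$, (4) keeps $(t,Y^h_t)$ in $K$, so the scheme continues up to $\tau$.

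We use the theorems of Prokhorov and Skorokhod in the following form (Billingsley, 1999, Sections 5–6). Every sequence of probability measures on a compact metric space has a subsequence consisting of the laws of almost surely convergent random variables on a common probability space.

**Proposition 5 (formal version of Proposition 2).** *Assume (S). Every sequence $h\to0$ has a subsequence along which $\sup_t\mathcal W_2(p^h_t,p_t)\to0$. Here $p_t=\operatorname{law}(Y_t)$ for a process with Lipschitz paths such that, almost surely,*
$$\dot Y_t\in T_t(Y_t;p_t)\quad\text{for almost every }t. \tag{5}$$
*The laws of any such process solve the SFPK.*

*Proof.* By Arzelà–Ascoli, the $\bar r$-Lipschitz paths in $B$ form a compact metric space. Along a subsequence we may thus assume that $Y^h\to Y$ uniformly, almost surely. Bounded convergence gives $\sup_t\|Y^h_t-Y_t\|\to0$.

Let $\underline t=h\lfloor t/h\rfloor$ and fix a sample. For almost every $t$,
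$$|\dot Y^h_t|\le r_{\underline t},\qquad \nabla s(Y^h_{\underline t})\cdot\dot Y^h_t=1,\qquad q^h_t\cdot\dot Y^h_t=H(\underline t,Y^h_{\underline t},q^h_t),$$
where $q^h_t=\nabla F_{p^h_{\underline t}}(Y^h_{\underline t})$. We use the third relation only on compact intervals where $Y$ stays in $O$. On these it holds for small $h$, and $q^h_t\to\nabla F_{p_t}(Y_t)$ uniformly, because $\nabla L$ is continuous on $O$ and $\nabla k$ is Lipschitz.

The derivatives $\dot Y^h$ are bounded, so they converge weakly to $\dot Y$ in $L^2(0,\tau)$. The first relation is convex in $\dot Y^h$, the other two are affine, and all coefficients converge uniformly. Hence all three pass to the limit, which proves (5).

Finally, given (5), let $v_t(m)=\mathbb E[\dot Y_t\mid Y_t=m]$, with the conditioning taken jointly in $(t,Y_t)$. Since $T_t(m;p_t)$ is closed and convex, it contains $v_t(m)$ almost everywhere. Taking expectations in the chain rule for $\phi(Y_t)$ gives (3). ∎

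### A.3 Proof of Tracking

**Proposition 6 (formal version of Proposition 3).** *Assume (S), that $L$ and $s$ are $C^3$, and that $r_t$ is Lipschitz. Assume also:*

- *(B1) **Admissible transport.** There is a process $X$ with Lipschitz paths, on a probability space $\Omega$, such that $\operatorname{law}(X_t)=\pi_t$ for all $t$ and $\dot X_t\in V_t(X_t)$ almost everywhere.*
- *(B2) **Quadratic growth.** There are $c,\delta>0$ such that*
$$\mathcal L[\operatorname{law}W]-\mathcal L[\pi_t]\ge c\|W-X_t\|^2$$
*for all $t$ and all random masks $W$ on $\Omega$ with $s(W)=s(X_t)$ and $\|W-X_t\|\le\delta$.*

*Then $(\pi_t)$ solves the SFPK, and $\sup_t\mathcal W_2(p^h_t,\pi_t)\le C\sqrt h$ for small $h$. Moreover, (B2) follows from (B1) if $\Omega$ is finite and its sample paths never meet.*

Condition (B1) is necessary: if the scheme converges to $(\pi_t)$, Proposition 5 supplies $X$.

*Proof.* Constants $C$ do not depend on $h$, $t$ or the sample. For a random mask $W$, put
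$$Q(W)=\nabla F_{\operatorname{law}W}(W)=\nabla L(W)+\lambda\,\mathbb E'\nabla k(W-W').$$

**Step 1: at the optimum, every admissible velocity is greedy.** Every probability measure $p$ on $M_t^\rho$ with finite energy satisfies
$$\mathcal L[p]-\mathcal L[\pi_t]=\langle F_{\pi_t},p-\pi_t\rangle+\lambda\mathcal R[p-\pi_t],\qquad \langle F_{\pi_t},p-\pi_t\rangle\ge0. \tag{6}$$
The identity expands a quadratic. The inequality follows by applying it to $\pi_t+\epsilon(p-\pi_t)$ and letting $\epsilon\downarrow0$.

Taking point masses for $p$ shows that $X_t$ almost surely minimizes $F_{\pi_t}$ on $M_t^\rho$, and hence on its own level set of $s$. The Lagrange multiplier rule gives
$$Q(X_t)=\gamma_t\nabla s(X_t),\qquad \gamma_t=n(X_t)\cdot Q(X_t). \tag{7}$$
By continuity, this holds almost surely for all $t$ at once. The formula for $\gamma$ gives $|\gamma|,|\dot\gamma|\le C$. By (7), $T_t(X_t;\pi_t)=V_t(X_t)$. So $X$ satisfies (5), and $(\pi_t)$ solves the SFPK.

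**Step 2: compare the greedy motion with the optimal one.** Run (2) on $\Omega$ from $Y_0=X_0$, omitting the superscript $h$. Put
$$Z=Y-X,\qquad D=Q(Y)-\gamma\nabla s(Y),\qquad e(t)=\mathcal L[p^h_t]-\mathcal L[\pi_t].$$
By (7), $\|D\|\le C\|Z\|$, and $e'=\mathbb E[Q(Y)\cdot\dot Y-\gamma]$ for almost every $t$.

The functions $n,a,P$ in (1) are Lipschitz on $K$. The velocity $\dot Y$ was greedy at the last grid time, and $Y$ and $Q(Y)$ have since changed by at most $Ch$. Therefore
$$\begin{aligned}Q(Y)\cdot\dot Y-\gamma&\le H(t,Y,Q(Y))-\gamma+Ch\\&=H(t,Y,D)+Ch\\&\le H(t,X,D)+C|Z||D|+Ch .\end{aligned}$$
Since $\dot X$ is admissible, $H(t,X,D)\le D\cdot\dot X$. Thus
$$e'\le\mathbb E[D\cdot\dot X]+C(\|Z\|^2+h). \tag{8}$$

The first-order part of $\mathbb E[D\cdot\dot X]$ cancels. To see this, define
$$AU=(\nabla^2L-\gamma\nabla^2s)(X)\,U+\lambda\,\mathbb E'[\nabla^2k(X-X')(U-U')].$$
This operator is symmetric on $L^2(\Omega;\mathbb R^d)$, because Hessians are symmetric and $\nabla^2k$ is even. Taylor's formula and (7) give $\mathbb E|D-AZ|\le C\|Z\|^2$. Differentiating (7) in $t$ gives $A\dot X=\dot\gamma\,\nabla s(X)$. Also, $s(X_t)=s(X_0)+t$ and (4) give $|s(Y)-s(X)|\le Ch$, so $|\nabla s(X)\cdot Z|\le C(|Z|^2+h)$. Together,
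$$\mathbb E[D\cdot\dot X]\le\mathbb E[\dot\gamma\,\nabla s(X)\cdot Z]+C\|Z\|^2\le C(\|Z\|^2+h). \tag{9}$$

**Step 3: close the estimate.** The function $\theta\mapsto s(Y_t+\theta n(Y_t))$ has derivative at least $1/2$ on a fixed interval around $0$. For small $h$, it takes the value $s(X_t)$ at a unique $\theta$ in that interval, and $|\theta|\le Ch$. This defines a random mask $W$ with $s(W)=s(X_t)$ and $|W-Y_t|\le Ch$.

While $\|Z_t\|\le\delta/2$, (B2) applies and gives $c\|W-X_t\|^2\le e(t)+Ch$. Since $e(0)=0$, (8) and (9) yield
$$\|Z_t\|^2\le Ch+C\int_0^t\|Z_u\|^2\,du. \tag{10}$$
Grönwall's inequality gives $\|Z_t\|^2\le Ce^{C\tau}h$ up to the first time that $\|Z_t\|=\delta/2$. For small $h$ there is thus no such time, and $\mathcal W_2(p^h_t,\pi_t)\le\|Z_t\|\le C\sqrt h$ on $[0,\tau]$.

**Finitely many masks.** Suppose $\Omega$ is finite, with weights $w_j>0$ and paths $X_t^j$ that never meet. Write $k(m)=\int e^{i\xi\cdot m}\,\Gamma(d\xi)$, where $\Gamma$ is the Gaussian law $\mathcal N(0,\frac2dI)$. For $p=\operatorname{law}W$ with $s(W)=s(X_t)$, (6) gives
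$$\mathcal L[p]-\mathcal L[\pi_t]\ge\lambda\mathcal R[p-\pi_t]=\tfrac\lambda2\|\hat p-\hat\pi_t\|_{L^2(\Gamma)}^2, \tag{11}$$
where hats denote characteristic functions. With $U=W-X_t$,
$$\hat p(\xi)-\hat\pi_t(\xi)=i\sum_jw_j(\xi\cdot U^j)\,e^{i\xi\cdot X_t^j}+O(|\xi|^2\|U\|^2).$$
The leading term is the Fourier transform of $-\sum_jw_jU^j\cdot\nabla\delta_{X_t^j}$. Since the points are distinct, it vanishes only when $U=0$. By compactness of $[0,\tau]\times\{\|U\|=1\}$, its $L^2(\Gamma)$ norm is at least $c_0\|U\|$ for some $c_0>0$. The remainder has norm at most $C\|U\|^2$, so (11) gives (B2) for small $\delta$. ∎
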